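# Limits of reformulation and coefficient reduction for set partitioning problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali and Lee (1996) derived Balas' composite inequalities for the set partitioning polytope by obtaining a weaker inequality from a linear reformulation and then reducing its coefficients to one. We ask whether a single linear reformulation of moderate size can supply every valid inequality of Balas' form in this way. We construct problems with $m$ rows and polynomially many columns for which any such reformulation has $2^{\Omega(m)}$ inequalities, whatever auxiliary variables it uses and however large the coefficients are before reduction. This is best possible up to the constant in the exponent. The proof also gives an explicit monotone Boolean function of $n$ variables, computable in polynomial time, that requires monotone linear programs of size $2^{n^{\Omega(1)}}$ when the input enters through the right-hand side. This answers questions of de Oliveira Oliveira and Pudlák and of Hrubeš.

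*Keywords:* Set partitioning polytope; Reformulation-linearization technique; Coefficient reduction; Extended formulations; Monotone linear programs

## 1. Introduction

Given an $m\times n$ zero–one matrix $A$ without zero columns, consider the set partitioning problem

$$\text{SP: Minimize } \{cx : Ax=\mathbf 1,\ x\in\{0,1\}^n\},$$

and let SPP denote the convex hull of its feasible solutions. Balas [2] studied valid inequalities of the form

$$x_k\le\sum_{j\in S}x_j, \tag{1}$$

where no column in $S$ shares a row with column $k$. Such an inequality records a logical implication: a partition that uses column $k$ must also use a column of $S$.

Sherali and Lee [24] showed that many of these inequalities follow from the first two levels of the reformulation-linearization technique (RLT) of Sherali and Adams [23]. For Balas' general composition rule they gave two derivations. One uses a higher level of the hierarchy. The other stays at the first level, obtains an inequality

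$$x_k\le\sum_{j\in S}\alpha_jx_j \tag{2}$$

with some coefficients equal to 2, and then reduces the coefficients to one. This reduction is valid for binary $x$ whatever the $\alpha_j$ are. Hence a relaxation may be very far from SPP and still deliver (1). We ask whether some small relaxation delivers all the valid inequalities (1) in this manner.

By a *relaxation of size $r$* we mean a polyhedron $Q$ in variables $(x,w)$, defined by $r$ linear inequalities and any number of equations, whose projection onto the $x$ variables contains SPP. Its coefficients are arbitrary real numbers and may depend on $A$ in any way. We say that $Q$ *detects* (1) if it has no point with $x_k=1$ and $x_j=0$ for all $j\in S$. If any inequality (2) is valid for $Q$, then $Q$ detects (1).

**Theorem 1.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $m$, one can construct in polynomial time a feasible problem SP with $m$ rows, $n=O(m^{25})$ columns and $O(\log m)$ ones per column, such that every relaxation that detects all the valid inequalities (1) has size at least $2^{\gamma m}$.*

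The order of the exponent cannot be improved. Form a network whose nodes are the sets of rows, and whose arcs add to a set the rows of a column disjoint from it. The unit flows from the empty set to the full set project onto SPP, and so give a relaxation of size at most $n2^m$ that detects every valid inequality (1).

Following Yannakakis [25], exponential lower bounds for exact linear representations were proved by Fiorini et al. [4], Rothvoss [22], and Göös, Jain and Watson [7]. Approximate representations were treated by Kothari, Meka and Raghavendra [15], and recently, also for semidefinite programs, in [14, 17, 18]. These results concern relaxations that certify an inequality with some prescribed margin. Detection prescribes no margin, and the next example shows how quickly margins can disappear.

**Example 1.** Suppose that a relaxation imposes $x_0\le x_1+x_1'$, and $x_i,x_i'\le x_{i+1}+x_{i+1}'$ for $1\le i<s$. These constraints detect $x_0\le x_s+x_s'$. Nevertheless they admit the point $x_0=1$, $x_i=x_i'=2^{-i}$, at which the right-hand side equals $2^{1-s}$.

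The question without a margin has arisen twice in complexity theory. De Oliveira Oliveira and Pudlák [3] introduced monotone linear programs, showed that they simulate both monotone circuits and real monotone span programs, and asked for a superpolynomial lower bound for an explicit function. In the basic form of their model, a *monotone linear program* for $F:\{0,1\}^n\to\{0,1\}$ is a system $Hw\le g+K\xi$, with $K\ge0$, that is solvable in $w$ exactly when $F(\xi)=1$.

Hrubeš [12] posed the corresponding problem for the matrices

$$M_\varepsilon(F)_{\xi,\xi'}=|\{j:\xi_j=1,\ \xi'_j=0\}|-\varepsilon,\qquad F(\xi)=1,\quad F(\xi')=0.$$

Here one seeks a lower bound on the nonnegative rank (the least number of nonnegative rank-one matrices with this sum) that holds for every $\varepsilon>0$. Counting arguments apply to random functions [13], but to our knowledge no superpolynomial bound was known for an explicit function in either setting.

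**Theorem 2.** *For each $n$ arising in Theorem 1, there is a monotone function $F:\{0,1\}^n\to\{0,1\}$, computable in polynomial time, such that*

(a) *every monotone linear program for $F$ has $2^{\Omega(n^{1/25})}$ rows;*

(b) *$M_\varepsilon(F)$ has nonnegative rank $2^{\Omega(n^{1/25})}$, uniformly in $0<\varepsilon\le1$.*

The function $F$ tests whether a set of parity equations is inconsistent. For functions of this kind, exponential bounds were known separately for monotone circuits (Göös et al. [8], building on Garg et al. [6]) and for real monotone span programs (Pitassi and Robere [19]). Our proof draws on both arguments and on those for extended formulations. Its new steps are an estimate that is unaffected by cancellation (Proposition 5) and a rescaling of the feasible solutions, found as a fixed point (Proposition 7).

The paper is organized as follows. Section 2 describes the problems and turns detection into an identity between functions. Section 3 introduces a linear functional and proves the estimates that we need for it. Section 4 carries out the rescaling and proves both theorems. Section 5 gives a summary and some open questions.

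## 2. Notation pertaining to a class of set partitioning problems

The problems encode parity conditions on an expander graph, as in [7, 8]. Let $(V,E)$ be a 3-regular graph with $t$ vertices and $\ell=3t/2$ edges. Write $\delta(T)$ for the set of edges leaving $T\subseteq V$. We require

$$|\delta(T)|\ge |T|/16\quad\text{whenever } |T|\le t/2. \tag{3}$$

For every large even $t$, Alon [1] constructs in polynomial time a 3-regular graph with second eigenvalue at most $2.875$, and the standard spectral bound then gives (3). Put

$$b=\lceil 8\log_2(4\ell)\rceil,\qquad q=2^b,\qquad \theta=q^{-1/8},\qquad d=\lfloor t/6144\rfloor,\qquad h=32d.$$

Thus $\theta\le1/(4\ell)$ and $2h\le t/96$. We assume throughout that $t$ is sufficiently large.

Orient the edges arbitrarily, and call each of the $q$ subsets of $\{1,\dots,b\}$ a *label*. The matrix $A$ has a row for each vertex and $b$ rows for each edge. It has a column $(v,a)$ for each vertex $v$ and each assignment $a$ of labels to the three edges at $v$. This column covers the row of $v$. For each edge $e$ at $v$, it also covers the rows of $e$ indexed by $a_e$ if $v$ is the tail of $e$, and the other rows of $e$ if $v$ is the head.

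Given $m$, take the largest even $t$ with $t+b\ell<m$. Complete the matrix to $m$ rows by adding rows that are each covered by one new singleton column, and let $k$ be one of these columns. Then $m=\Theta(bt)$ and $n=O(t^{25})$.

A partition uses all the added columns and one column at each vertex, and the two ends of each edge must give it the same label. Hence partitions correspond exactly to labelings of the edges. We collect the related notation here.

- $\Omega$: the set of all $q^\ell$ labelings $\pi=(\pi_e)_{e\in E}$.
- $x(\pi)$: the feasible solution given by $\pi$. Note that $x_k(\pi)=1$.
- $\mathbb E f$: the average of a function $f$ over $\Omega$.
- $1_B$: the indicator function of $B\subseteq\Omega$.
- *Cylinder on $I\subseteq E$*: the set of labelings having prescribed labels on $I$. Its *order* is $|I|$. Thus $\Omega$ is the cylinder of order zero.
- *Table $y$*: a choice of a sign $y_e(a)\in\{-1,1\}$ for each edge $e$ and label $a$. All probabilities refer to a uniformly random table.
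- $y(\pi)$: the sign vector $(y_e(\pi_e))_{e\in E}$. For a cylinder $C$ on $I$, $y(C)$ is the common restriction to $I$ of the vectors $y(\pi)$, $\pi\in C$.
- $z^J=\prod_{e\in J}z_e$, for $z\in\{-1,1\}^E$ and $J\subseteq E$.
- $s_v(z)=\sigma_vz^{\delta(v)}$, where $\sigma_v=-1$ at one fixed vertex and $\sigma_v=1$ at all others.
- $S_y$: the set of columns $(v,a)$ with $\sigma_v\prod_{e\in\delta(v)}y_e(a_e)=-1$.

Since each edge has two ends, $\prod_v s_v(z)=-1$ for all $z$. Every partition therefore uses a column of $S_y$, and so

$$x_k\le\sum_{j\in S_y}x_j \tag{4}$$

is a valid inequality of type (1) for every table $y$.

**Proposition 1.** *Suppose that a relaxation of size $r$ detects (4) for all $y$. Then there are nonnegative functions $u_0\equiv1,u_1,\dots,u_r$ on $\Omega$ such that, for each $y$,*

$$\sum_{i=0}^r\mu_i(y)u_i(\pi)=\sum_{j\in S_y}\alpha_j(y)x_j(\pi)\qquad\forall\pi\in\Omega, \tag{5}$$

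*where $\mu_0(y)\ge1$, all $\mu_i(y)\ge0$, and the $\alpha_j(y)$ are real.*

**Proof.** For each $\pi$ choose a point $(x(\pi),w(\pi))$ of the relaxation, and let $u_i(\pi)$ be the slack of the $i$th inequality at this point. The relaxation becomes infeasible when we add $x_k=1$ and $x_j=0$ for $j\in S_y$. By Farkas' lemma, the constant $-1$ is a nonnegative combination of the slacks plus a linear combination of the residuals of all the equations. At $(x(\pi),w(\pi))$, the only residuals that can be nonzero are the $x_j(\pi)$ with $j\in S_y$. This gives (5). □

## 3. A linear functional on the partitions

We use the signed density underlying Grigoriev's [11] lower bound for parity equations:

$$D(z)=\sum_{T\subseteq V,\ |T|\le t/3}\ \prod_{v\in T}s_v(z).$$

For $I\subseteq E$ and $\zeta\in\{-1,1\}^I$, substitute $z_I=\zeta$ in $D$ and write the result as $\sum_{J\subseteq E\setminus I}D_\zeta(J)z^J$.

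**Proposition 2.**

(a) *$|D|\le2^t$ and $\sum_J|D_\zeta(J)|\le2^t$.*

(b) *If $|I|\le2h$, then $D_\zeta(\emptyset)$ is a nonnegative integer. It equals 1 if $I=\emptyset$, and it equals 0 if $I=\delta(v)$ and $s_v(\zeta)=-1$.*

(c) *If $|I|+|J|\le2h$, then $|D_\zeta(J)|\le D_\zeta(\emptyset)$.*

**Proof.** The term of $D$ indexed by $T$ is $\pm z^{\delta(T)}$. This proves (a), and shows that

$$D_\zeta(\emptyset)=\sum_{T\in\mathcal T}\prod_{v\in T}s_v(z),\qquad \mathcal T=\{T:|T|\le t/3,\ \delta(T)\subseteq I\},$$

for any $z$ extending $\zeta$. If $|I|\le2h$, then (3) gives $|T|\le t/6$ for all $T\in\mathcal T$. Hence $\mathcal T$ is a group under symmetric difference. The summand is a homomorphism from $\mathcal T$ to $\{-1,1\}$, so the sum is $|\mathcal T|$ if this homomorphism is trivial and zero otherwise. For $I=\emptyset$ we have $\mathcal T=\{\emptyset\}$, and for $I=\delta(v)$ we have $\{v\}\in\mathcal T$. This proves (b).

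For (c), let $\zeta'$ range over $\{-1,1\}^J$. The numbers $D_{(\zeta,\zeta')}(\emptyset)$ are nonnegative by (b). Their average is $D_\zeta(\emptyset)$, and their average with the signs $(\zeta')^J$ is $D_\zeta(J)$. □

For each table $y$, define

$$L_y(f)=q^{-\ell}\sum_{\pi\in\Omega}D(y(\pi))f(\pi).$$

A cylinder $C$ of order at most $h$ is *dead* for $y$ if $D_{y(C)}(\emptyset)=0$. Otherwise $D_{y(C)}(\emptyset)\ge1$, and $C$ is *live*. By Proposition 2(b), $\Omega$ is always live, and for $j\in S_y$ the function $x_j(\pi)$ is the indicator of a dead cylinder.

We first show that $L_y$ is usually almost nonnegative on any fixed nonnegative function. Propositions 3 and 4 are versions of the blockwise density arguments of [9, 10, 15]. Let $C$ be a cylinder on $I$. A nonzero function $f\ge0$ is *spread on $C$* if it vanishes outside $C$ and

$$\mathbb E[f1_{C'}]\le q^{-|J|/2}\,\mathbb Ef$$

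for every cylinder $C'$ on a set $J\subseteq E\setminus I$.

**Proposition 3.** *Let $s\ge0$, and let $f:\Omega\to[0,1]$ satisfy $\mathbb Ef\ge q^{-s/2}$. Then there is a cylinder $C$ of order at most $s$ such that $f1_C$ is spread on $C$ and $\mathbb E[f1_C]\ge q^{-s}$.*

**Proof.** Choose a cylinder $C$ of largest order $i$ subject to $\mathbb E[f1_C]\ge q^{-i/2}\mathbb Ef$. The cylinder $\Omega$ qualifies, so $C$ exists. Since

$$q^{-i}\ge\mathbb E[f1_C]\ge q^{-(i+s)/2},$$

we have $i\le s$ and $\mathbb E[f1_C]\ge q^{-s}$. If a cylinder $C'$ violated the condition for $f1_C$ to be spread, then $C\cap C'$ would qualify and have larger order. □

**Proposition 4.** *Put $\eta=2^t\theta^h=2^tq^{-4d}$.*

(a) *If $f$ is spread on a cylinder $C$ of order at most $h$, then, except with probability at most $2^{-3\ell^2}$,*

$$L_y(f)\ge\left(\tfrac12D_{y(C)}(\emptyset)-\eta\right)\mathbb Ef.$$

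(b) *For any $f:\Omega\to[0,1]$, we have $L_y(f)\ge-2\eta$ except with probability at most $2^{-\ell^2}$.*

**Proof.** (a) Let $C$ be a cylinder on $I$. For $J\subseteq E\setminus I$, put

$$\beta_J(y)=\mathbb E[f(\pi)\,y(\pi)^J]\,/\,\mathbb Ef.$$

This is a multilinear polynomial of degree $|J|$ in the entries of $y$. Its coefficients are nonnegative, sum to one, and are at most $q^{-|J|/2}$. Hence $\|\beta_J\|_2\le q^{-|J|/4}=\theta^{2|J|}$.

The hypercontractive inequality [16, Theorem 9.21] states that a polynomial $\beta$ of degree $s$ in independent uniform signs satisfies $\|\beta\|_p\le(p-1)^{s/2}\|\beta\|_2$ for $p\ge2$. With $p=4\ell^2$ this gives

$$\|\beta_J\|_p\le(2\ell\theta^2)^{|J|}\le(\theta/2)^{|J|}.$$

By Markov's inequality and a union bound, $|\beta_J(y)|\le\theta^{|J|}$ holds for all $J$, except with probability at most $2^{\ell-p}\le2^{-3\ell^2}$.

For such a table, write $\zeta=y(C)$. Then $L_y(f)/\mathbb Ef=\sum_JD_\zeta(J)\beta_J(y)$, and the term $J=\emptyset$ equals $D_\zeta(\emptyset)$. By Proposition 2(c), the terms with $1\le|J|\le h$ have total absolute value at most

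$$\left((1+\theta)^\ell-1\right)D_\zeta(\emptyset)\le\tfrac12D_\zeta(\emptyset).$$

By Proposition 2(a), the remaining terms have total absolute value at most $\eta$.

(b) Apply Proposition 3 with $s=h$, subtract $f1_C$ from $f$, and repeat until the remainder has mean less than $q^{-h/2}$. No cylinder is used twice, so there are at most $(q+1)^\ell$ spread pieces. The conclusion of (a) holds for all of them, except with probability at most $(q+1)^\ell2^{-3\ell^2}\le2^{-\ell^2}$. Their means sum to at most one, so together they contribute at least $-\eta$ to $L_y(f)$. The remainder contributes at least $-2^tq^{-h/2}\ge-\eta$. □

Next we show that $L_y$ nearly vanishes on sums of functions supported on dead cylinders. The error is measured against the sum itself, which may be far smaller than its terms. The proof uses the rank deficiency exploited by Razborov [21] and by Pitassi and Robere [19], and converts it into a numerical estimate.

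**Proposition 5.** *Let $\mathcal F$ be a fixed set of at most $R$ real functions on $\Omega$. With probability at least $3/4$, the following holds. If $G$ is any linear combination of members of $\mathcal F$, each of which vanishes outside some dead cylinder, then*

$$|L_y(G)|\le2^{t+1}(2^\ell R)^{1/2}q^{-h}\max_\pi|G(\pi)|. \tag{6}$$

**Proof.** Use the inner product $\langle f,g\rangle=\mathbb E[fg]$. Let $U$ be the span of all products $fg$, where $f\in\mathcal F$ and $g$ depends on at most $\ell-2h$ of the labels. This space does not depend on $y$, and

$$\dim U\le R\,2^\ell q^{\ell-2h}.$$

Let $\chi_y(\pi)=y(\pi)^E$. For $\pi\ne\pi'$, the product $\chi_y(\pi)\chi_y(\pi')$ has mean zero over $y$. Consequently, for any function $\varphi$ of norm one, $\langle\varphi,\chi_y\rangle^2$ has mean $q^{-\ell}$. Summing over an orthonormal basis of $U$ and applying Markov's inequality, we find that, with probability at least $3/4$, the projection of $\chi_y$ onto $U$ has norm at most $2(2^\ell R)^{1/2}q^{-h}$.

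Fix such a table. Suppose that $f\in\mathcal F$ vanishes outside a dead cylinder $C$ on $I$, and put $\zeta=y(C)$. By Proposition 2(c), $D_\zeta(J)=0$ whenever $|I|+|J|\le2h$. Hence, for all $\pi$,

$$f(\pi)D(y(\pi))\chi_y(\pi)=f(\pi)\,\zeta^I\sum_{J:\ |I|+|J|>2h}D_\zeta(J)\,y(\pi)^{E\setminus(I\cup J)}.$$

The right-hand side belongs to $U$. By linearity, so does the function $\psi(\pi)=G(\pi)D(y(\pi))\chi_y(\pi)$. Since $\chi_y^2=1$, we have $L_y(G)=\langle\psi,\chi_y\rangle$, and here $\chi_y$ may be replaced by its projection onto $U$. As $\|\psi\|\le2^t\max|G|$, the Cauchy–Schwarz inequality gives (6). □

## 4. A lower bound for all linear relaxations

Applying $L_y$ directly to (5) proves nothing, because the errors in Proposition 4 are multiplied by coefficients of unknown size. We will instead move the parts of the $u_i$ that lie on dead cylinders to the right-hand side, where Proposition 5 applies. For this to succeed, the largest values left behind must be matched by values taken on a large spread set in a live cylinder. We arrange this by rescaling.

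In this section all cylinders have order at most $d$. Their number is $P\le2^\ell q^d$. A *witness* for a cylinder $C$ is a set $B\subseteq C$ such that $1_B$ is spread on $C$ and $\mathbb E1_B\ge q^{-d}$. The cylinder is a witness for itself. For $f\ge0$, define

$$\tau_C(f)=\max_{B\text{ a witness for }C}\ \min_{\pi\in B}f(\pi),\qquad f^*(\pi)=\max_{C\ni\pi}\tau_C(f).$$

The function $f^*$ plays the role of the approximators in [20] and [6].

**Proposition 6.** *For every $f\ge0$, the set $Z=\{\pi:f(\pi)>f^*(\pi)\}$ satisfies $\mathbb E1_Z<q^{-d/2}$.*

**Proof.** Otherwise Proposition 3, applied to $1_Z$ with $s=d$, gives a cylinder $C$ for which $Z\cap C$ is a witness. Let $\pi$ minimize $f$ on $Z\cap C$. Then $f(\pi)\le\tau_C(f)\le f^*(\pi)$, which contradicts $\pi\in Z$. □

The exceptional set is small, but $f$ may be arbitrarily large on it. Deleting it can destroy witnesses and create new exceptions. We therefore scale it down, with a factor that is consistent with its own effect on the witnesses. Rescaling rows to control unbounded entries is reminiscent of Forster's [5] method for sign rank, although the scaling needed here is different.

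**Proposition 7.** *Let $u_0\equiv1,u_1,\dots,u_r$ be nonnegative functions on $\Omega$, where $r+1\le\frac12q^{d/2}$, and let $0<\kappa\le1$. There is a function $\lambda:\Omega\to[\kappa,1]$ such that $\tau_\Omega(\lambda)=1$ and*

$$\lambda(\pi)u_i(\pi)\le2(\lambda u_i)^*(\pi)\quad\text{for all } i,\text{ whenever }\lambda(\pi)>\kappa. \tag{7}$$

**Proof.** Define a map $\Phi$ from the cube $[\kappa,1]^\Omega$ to itself by

$$\Phi(\lambda)(\pi)=\max\left\{\kappa,\ \min\left\{1,\ \min_{i:\,u_i(\pi)>0}\frac{2(\lambda u_i)^*(\pi)}{u_i(\pi)}\right\}\right\}.$$

The collection of witnesses does not depend on $\lambda$, so $\Phi$ is continuous. By Brouwer's theorem it has a fixed point $\lambda$, and (7) follows at once.

Apply Proposition 6 to each of the functions $\lambda u_i$. For at least half of all $\pi$, we have $\lambda(\pi)u_i(\pi)\le(\lambda u_i)^*(\pi)$ for every $i$. At such a point the fixed point equation gives $\lambda(\pi)\ge\min\{1,2\lambda(\pi)\}$. Since $\lambda(\pi)>0$, this forces $\lambda(\pi)=1$.

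Any set containing at least half of $\Omega$ is a witness for $\Omega$, because $2q^{-|J|}\le q^{-|J|/2}$ for nonempty $J$. Hence $\tau_\Omega(\lambda)=1$. □

**Proposition 8.** *If nonnegative functions $u_0\equiv1,u_1,\dots,u_r$ satisfy (5) for every table $y$, with coefficients as in Proposition 1, then $r+1>\frac12q^{d/2}$.*

**Proof.** Suppose that $r+1\le\frac12q^{d/2}$. Let $1/\kappa\ge1$ be the largest value of the left-hand side of (5) over all $y$ and $\pi$, and take $\lambda$ from Proposition 7.

*Step 1: A decomposition that does not depend on $y$.* Put $\tau_{iC}=\tau_C(\lambda u_i)$, let $B_{iC}$ be a witness attaining this value, and set

$$g_{iC}=\frac{\tau_{iC}}{P}\,1_{B_{iC}}.$$

Each $g_{iC}$ is at most $\lambda u_i/P$. Hence the remainder $\lambda u_i-\sum_Cg_{iC}$ lies between $0$ and $\lambda u_i$.

Let $f_i^0$ be the part of this remainder on the set where $\lambda=\kappa$. Assign every other point $\pi$ to one cylinder $C\ni\pi$ with $\tau_{iC}=(\lambda u_i)^*(\pi)$, and let $f_{iC}$ be the part of the remainder on the points assigned to $C$. Then

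$$\lambda u_i=f_i^0+\sum_C(g_{iC}+f_{iC}). \tag{8}$$

All these functions are nonnegative, and $g_{iC}$ and $f_{iC}$ vanish outside $C$. By (7) and the choice of $\kappa$,

$$g_{iC},\ f_{iC}\le2\tau_{iC},\qquad\mu_i(y)f_i^0\le1\quad\forall y. \tag{9}$$

Let $\mathcal F$ consist of the functions $f_i^0$, $g_{iC}$, $f_{iC}$ and $\lambda x_j$. It has at most $R=(r+1)(2P+1)+n$ members. Since $q$ tends to infinity with $t$, any factor $2^{O(t)}$ is $q^{o(t)}$. Thus

$$P\le q^{d+o(t)},\qquad R\le q^{3d/2+o(t)},\qquad\eta=q^{-4d+o(t)}. \tag{10}$$

*Step 2: Choice of a table.* Choose $y$ so that the conclusions of the following all hold:

- Proposition 4(a), for every $1_{B_{iC}}$;
- Proposition 4(b), for every nonzero member of $\mathcal F$ divided by its maximum;
- Proposition 5, for $\mathcal F$.

The probability of failure is at most $2R\,2^{-\ell^2}+\frac14$. This is less than one because $\log R=O(t\log t)$. Write $\mu_i=\mu_i(y)$ and $\alpha_j=\alpha_j(y)$, and define

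$$G=\sum_{i=0}^r\mu_i\Big(f_i^0+\sum_{C\text{ live}}(g_{iC}+f_{iC})\Big),\qquad\Lambda=\max_{i,\ C\text{ live}}\mu_i\tau_{iC}.$$

Since $\Omega$ is live, $\Lambda\ge\mu_0\tau_\Omega(\lambda)\ge1$. By (9), $G$ is a sum of at most $R$ terms, each a nonnegative multiple of a member of $\mathcal F$ and each bounded by $2\Lambda$. In particular, $0\le G\le2R\Lambda$.

*Step 3: A lower bound on $L_y(G)$.* Let $(i,C)$ attain the maximum that defines $\Lambda$. Since $C$ is live and $\eta\le\frac14$, Proposition 4(a) gives

$$L_y(\mu_ig_{iC})=\frac\Lambda P\,L_y(1_{B_{iC}})\ge\frac{\Lambda q^{-d}}{4P}.$$

By Proposition 4(b), every other term of $G$ contributes at least $-4\eta\Lambda$. Therefore

$$L_y(G)\ge\Lambda\left(\frac{q^{-d}}{4P}-4R\eta\right). \tag{11}$$

*Step 4: An upper bound on $L_y(G)$.* Multiplying (5) by $\lambda$ and using (8), we obtain

$$G=\sum_{j\in S_y}\alpha_j\lambda x_j-\sum_{i=0}^r\mu_i\sum_{C\text{ dead}}(g_{iC}+f_{iC}).$$

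Every member of $\mathcal F$ on the right vanishes outside a dead cylinder. Proposition 5 therefore gives

$$L_y(G)\le2^{t+1}(2^\ell R)^{1/2}q^{-h}\cdot2R\Lambda. \tag{12}$$

Now compare (11) with (12). The unknown scale $\Lambda$ cancels. Using (10) and $h=32d$, we are left with

$$q^{-2d-o(t)}\le q^{-5d/2+o(t)}+q^{9d/4-32d+o(t)}.$$

The $o(t)$ terms depend only on $t$. Since $d=\lfloor t/6144\rfloor$, this inequality is false for large $t$, and the proof is complete. □

**Proof of Theorem 1.** The problem of Section 2 has $O(m^{25})$ columns, with at most $3b+1=O(\log m)$ ones in each. A relaxation that detects all valid inequalities (1) detects (4) for every $y$. By Propositions 1 and 8, its size exceeds $2^{bd/2-1}-1$. Finally, $bd=\Theta(bt)=\Theta(m)$. □

**Proof of Theorem 2.** Associate with column $(v,a)$ the equation

$$\sigma_v\prod_{e\in\delta(v)}Y_e(a_e)=1$$

in unknown signs $Y_e(\cdot)$. The added singleton columns receive no equation. Let $F(\xi)=1$ if the equations of the columns with $\xi_j=1$ have no common solution. This function is monotone, and it can be evaluated by Gaussian elimination modulo 2.

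We have $F(x(\pi))=1$ for every $\pi$, because the product of the selected equations reads $-1=1$. Let $\xi^y$ be the vector that is zero on $S_y$ and one elsewhere. Then $F(\xi^y)=0$, because $Y=y$ is a solution.

(a) Let $Hw\le g+K\xi$ be a monotone linear program for $F$ with $r$ rows. Then

$$Q=\{(x,w):Hw\le g+Kx,\ x\le\mathbf 1\}$$

is a relaxation of size $r+n$. A point of $Q$ with $x_j=0$ for all $j\in S_y$ would satisfy $x\le\xi^y$. Since $K\ge0$, the program would then accept $\xi^y$. Hence $Q$ detects (4) for all $y$, and Propositions 1 and 8 give $r+n\ge2^{\Omega(m)}$.

(b) Suppose that $M_\varepsilon(F)$ has nonnegative rank $r$. Restricting to the rows $x(\pi)$ and the columns $\xi^y$ gives

$$\varepsilon+\sum_{i=1}^r\mu_i(y)u_i(\pi)=\sum_{j\in S_y}x_j(\pi)$$

with $\mu_i,u_i\ge0$. After division by $\varepsilon$ this is an identity of the form (5). Proposition 8 gives $r\ge2^{\Omega(m)}$, independently of $\varepsilon$.

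Since $m=\Omega(n^{1/25})$, both assertions follow. □

The last proof uses only the values of $F$ at the points $x(\pi)$ and $\xi^y$. The same bounds therefore hold for the function that tests whether a given set of columns of $A$ contains a partition.

## 5. Summary and conclusions

We have shown that coefficient reduction cannot in general make up for a small linear reformulation of the set partitioning problem. For an explicit class of problems, a single relaxation that detects all the valid inequalities of Balas' form needs $2^{\Omega(m)}$ constraints, and this is the same order of exponent that suffices to describe the convex hull. The bound applies to complete and partial RLT relaxations and to any other choice of auxiliary variables. Because it places no condition on coefficients or margins, it also yields explicit lower bounds for monotone linear programs and for Hrubeš' matrices.

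Three questions remain outside the scope of the proof. First, the relaxation is fixed before $S$ is given, so the result does not bound procedures that build a new relaxation for each inequality. Second, the decomposition (8) relies on the slacks being nonnegative scalars, and we do not know whether Theorem 1 extends to semidefinite relaxations. Third, our columns have $O(\log m)$ ones. It would be interesting to obtain a similar bound with two ones per column, that is, for linear programs that detect the absence of a perfect matching.

## References

[1] N. Alon, Explicit expanders of every degree and size, Combinatorica 41 (2021) 447–463.

[2] E. Balas, Some valid inequalities for the set partitioning problem, Ann. Discrete Math. 1 (1977) 13–47.

[3] M. de Oliveira Oliveira and P. Pudlák, Representations of monotone Boolean functions by linear programs, ACM Trans. Comput. Theory 11 (2019).

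[4] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015).

[5] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

[6] A. Garg, M. Göös, P. Kamath and D. Sokolov, Monotone circuit lower bounds from resolution, Theory Comput. 16 (2020).

[7] M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018) 241–269.

[8] M. Göös, P. Kamath, R. Robere and D. Sokolov, Adventures in monotone complexity and TFNP, in: Proc. ITCS (2019).

[9] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016) 1835–1869.

[10] M. Göös, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, SIAM J. Comput. 49 (2020).

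[11] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001) 613–622.

[12] P. Hrubeš, On ε-sensitive monotone computations, Comput. Complexity 29 (2020).

[13] P. Hrubeš, On the complexity of computing a random Boolean function over the reals, Theory Comput. 16 (2020).

[14] P.K. Kothari and A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300 (2026).

[15] P.K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly exponential lower bounds for LP relaxations of CSPs, SIAM J. Comput. 51 (2022).

[16] R. O'Donnell, Analysis of Boolean Functions (Cambridge University Press, 2014).

[17] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math (2026).

[18] N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).

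[19] T. Pitassi and R. Robere, Lifting Nullstellensatz to monotone span programs over any field, in: Proc. STOC (2018).

[20] A.A. Razborov, Lower bounds on the monotone complexity of some Boolean functions, Dokl. Akad. Nauk SSSR 281 (1985) 798–801.

[21] A.A. Razborov, Applications of matrix methods to the theory of lower bounds in computational complexity, Combinatorica 10 (1990) 81–93.

[22] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017).

[23] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero–one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[24] H.D. Sherali and Y. Lee, Tighter representations for set partitioning problems, Discrete Appl. Math. 68 (1996) 153–167.

[25] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
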